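# Optimal Bounds for Per-Coordinate Step Sizes Computed from Operator Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well per-coordinate step sizes computed from operator values can adapt to the smoothness of a monotone variational inequality. Ene and Nguyen showed that such step sizes give optimal rates in the scalar case and for cocoercive operators. For general smooth operators, their per-coordinate bound is quadratic in the smoothness. We show that this loss is real.

Suppose the $d$ coordinates have smoothness parameters with maximum $\beta$ and sum $\Lambda$, and the domain has $\ell_\infty$ diameter $R_\infty$. We prove that every proximal method whose non-increasing step sizes depend only on the operator values has worst-case error
$$\Omega\big(R_\infty^2\min\{\sqrt{d\beta\Lambda}/T,\ \Lambda/\sqrt T\}\big)$$
after $T$ iterations. The method may be randomized and may return any point. We give a universal single-call algorithm that matches this bound without knowing $\beta$ or $\Lambda$. If each step size depends only on its own coordinate of the operator, as in Adagrad, we show that the quadratic dependence on $\beta$ is unavoidable. This gives the exact worst-case rate of the algorithm of Ene and Nguyen, up to constant factors.

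## 1 Introduction

Monotone variational inequalities include convex minimization and convex-concave saddle point problems as special cases. We are given a compact convex set $\mathcal X\subseteq\mathbb R^d$ and a monotone operator $F$, and we look for a point $x\in\mathcal X$ with small error
$$\mathrm{Err}(x)=\max_{y\in\mathcal X}\langle F(y),x-y\rangle .$$
Suppose that coordinate $i$ has smoothness $\beta_i$, and let $\beta=\max_i\beta_i$ and $\Lambda=\sum_i\beta_i$. If the $\beta_i$ are known, Mirror-Prox [11] with step sizes proportional to $1/\beta_i$ has error $O(R_\infty^2\Lambda/T)$. Adaptive methods try to match this rate without knowing them.

There are two main ways to set adaptive step sizes for this problem. The first uses the movement of the iterates [1, 6]. The second follows Adagrad [4, 9] and uses the values of the operator. Ene and Nguyen [5] showed that the differences $F(x_t)-F(x_{t-1})$ lead to optimal scalar step sizes in the smooth, non-smooth, and stochastic settings. This removed the logarithmic factors of the movement-based methods.

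Their per-coordinate algorithm, AdaPEG-Vector, also attains $O(R_\infty^2\Lambda/T)$ for cocoercive operators. For general smooth operators, however, their guarantee is $O(dR_\infty^2(\gamma_0+\beta^2/\gamma_0)/T)$, where $\gamma_0$ is the initial scaling. This bound is quadratic in $\beta$, does not benefit from $\Lambda$ being small, and is vacuous as $\gamma_0\to0$. Their work leaves open whether these defects come from the analysis, from the particular rule, or from using operator values at all.

In this work, we answer all three questions. The analysis is tight in every parameter. The quadratic dependence is shared by every rule that treats the coordinates separately, and it disappears if the coordinates share one number. Finally, no rule based on operator values attains the rate $R_\infty^2\Lambda/T$. In terms of the anisotropy $\rho=d\beta/\Lambda\in[1,d]$, the best such rule loses a factor of $\Theta(\min\{\sqrt\rho,\sqrt T\})$, whereas iterate movement loses only $O(\ln 2\rho)$. Table 1 summarizes the results.

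| Reference | Step sizes | Error divided by $R_\infty^2$ |
|---|---|---|
| [11] | all $\beta_i$ known | $O(\Lambda/T)$ |
| [6] | iterate movement, $\Lambda$ known | $O(\Lambda\ln(2\rho)/T)$ |
| [5] | operator values, scalar | $O(\Lambda\rho/T)$ |
| [5] | AdaPEG-Vector | $O(d(\gamma_0+\beta^2/\gamma_0)/T)$ |
| **Thm. 3.1** | any value-driven rule | $\Omega(\min\{\Lambda\sqrt\rho/T,\ \Lambda/\sqrt T\})$ |
| **Thm. 3.5** | Algorithm 1 | $O(\min\{\Lambda\sqrt\rho/T,\ \Lambda/\sqrt T\})$ |
| **Thm. 3.2** | any separable rule | $\Omega(d\min\{\beta^2/(\gamma T),\ \beta/\sqrt T\})$ |
| **Cor. 3.3** | AdaPEG-Vector | $\Theta(d\gamma_0/T+d\min\{\beta^2/(\gamma_0T),\ \beta/\sqrt T\})$ |

*Table 1: Worst-case error for smooth monotone operators with exact evaluations. In the last two rows, $\beta_i=\beta$ for all $i$. The parameter $\gamma\le\beta/32$ is the scaling given to a coordinate that has seen only zeros. The bound for Algorithm 1 assumes $\gamma_0\le\Lambda/d$.*

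## 2 Preliminaries

**Variational inequalities:** The operator $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathcal X$. Let $B=\mathrm{diag}(\beta_1,\dots,\beta_d)\succ0$. The operator is *$B$-smooth* if
$$\|F(x)-F(y)\|_{B^{-1}}\le\|x-y\|_B,$$
and it is *$\beta$-smooth* if this holds with $B=\beta I$. It is *$B$-cocoercive* if
$$\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|_{B^{-1}}^2 .$$
Cocoercivity implies monotonicity and $B$-smoothness. The error is non-negative on $\mathcal X$.

An *instance* consists of a domain $\mathcal X$ of $\ell_\infty$ diameter at most $R_\infty$, a monotone operator $F$, and an initial point $x_0\in\mathcal X$. For $\beta\le\Lambda\le d\beta$, we let $\mathcal P(\beta,\Lambda)$ be the set of instances that are $B$-smooth for some $B$ with $\max_i\beta_i\le\beta$ and $\mathrm{Tr}(B)\le\Lambda$.

**Value-driven methods:** A *value-driven rule* maps each sequence of vectors $F_0,\dots,F_T$ to diagonal scalings $0\prec D_0\preceq\dots\preceq D_T$, where $D_t$ depends only on $F_0,\dots,F_t$. The step sizes are the entries of $D_t^{-1}$. The rule may use random bits and the parameters $d,T,R_\infty,\beta,\Lambda$. It does not see the iterates or the shape of the domain.

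A *value-driven method* does the following for $t=0,\dots,T$. It evaluates $F_t=F(x_t)$ and obtains $D_t$ from its rule. It then computes one or two new points, the last of which is $x_{t+1}$. Each new point has the form
$$\arg\min_{u\in\mathcal X}\Big\{\langle F_t,u\rangle+\frac12\sum_j\|u-y_j\|_{M_j}^2\Big\},\qquad D_{t-1}\preceq\sum_jM_j\preceq D_t. \tag{1}$$
Here the $y_j$ are earlier points, the $M_j\succeq0$ are diagonal, and $D_{-1}=D_0$. At the end, the method returns a point $\hat x\in\mathcal X$. The choices of $y_j$, $M_j$ and $\hat x$ may depend arbitrarily on the domain, the history, and the random bits.

A rule is *separable* if $D_{t,i}=\psi_t(F_{0,i},\dots,F_{t,i})$ for deterministic functions $\psi_t$. Its *idle scaling* is $\gamma=\psi_T(0,\dots,0)$.

**AdaPEG-Vector:** This algorithm [5, Algorithm 7] is an adaptive form of Popov's method [14]. Starting from $z_0=x_0$, it performs the updates
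$$\begin{aligned}
x_t&=\arg\min_{u\in\mathcal X}\big\{\langle F_{t-1},u\rangle+\tfrac12\|u-z_{t-1}\|_{D_{t-1}}^2\big\},\\
z_t&=\arg\min_{u\in\mathcal X}\big\{\langle F_t,u\rangle+\tfrac12\|u-z_{t-1}\|_{D_{t-1}}^2+\tfrac12\|u-x_t\|_{D_t-D_{t-1}}^2\big\},
\end{aligned}\tag{2}$$
and returns $\bar x_T=\frac1T\sum_{t=1}^Tx_t$. Its scalings are
$$D_{t,i}=\sqrt{\gamma_0^2+s_{t,i}^2/R_\infty^2},\qquad s_{t,i}=\Big(\sum_{j=1}^t(F_{j,i}-F_{j-1,i})^2\Big)^{1/2}. \tag{3}$$
This rule is separable, with idle scaling $\gamma_0$. Form (1) covers these updates, the anchored updates of [5, Algorithm 8], and the Extra-Gradient method [8] with its evaluations numbered consecutively.

**Additional notation:** We write $\|x\|_M^2=x^\top Mx$, and $\|\cdot\|$ for the $\ell_2$ norm. For $J\subseteq[d]$, we let $\mathbf 1_J$ be its indicator vector and $M(J)=\sum_{i\in J}M_{ii}$. We write $\mathrm{clip}$ for the projection onto $[-1,1]$, and $a_+=\max\{a,0\}$.

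## 3 Lower bounds and convergence guarantees

### 3.1 Lower bound for value-driven methods

The following theorem is our main result. We prove it in Section B.

**Theorem 3.1.** *Let $d\ge8$, $T\ge1$, and $\beta\le\Lambda\le d\beta$. For every value-driven method, there is an instance in $\mathcal P(\beta,\Lambda)$ such that*
$$\mathbb E[\mathrm{Err}(\hat x)]\ge\Omega\left(R_\infty^2\min\left\{\frac{\sqrt{d\beta\Lambda}}{T},\ \frac{\Lambda}{\sqrt T}\right\}\right).$$
*The domain is a parallelogram, and the operator is monotone and $B$-smooth on all of $\mathbb R^d$.*

*Proof. (Sketch)* Consider the case $\beta\approx\Lambda\approx1$. The domain has a fast direction and a slow direction. The fast direction moves a hidden coordinate by $1$ and a visible coordinate by a small amount $a$. The operator vanishes on the hidden coordinate at both ends of this direction, so the rule cannot distinguish it from about $d$ other silent coordinates.

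The iterates jump between the two ends until either the hidden coordinate has scaling $\Omega(a)$ or the visible one has scaling $\Omega(1/a)$. For $a\approx1/\sqrt d$, both options require a total scaling of $\Omega(\sqrt d)$.

The operator begins to push in the slow direction only after the jumping stops. This direction involves all the remaining coordinates, so it carries most of the total scaling. A push of size about $\sqrt d/T$ then moves the iterates too slowly to locate the solution. Monotonicity limits the push to $O(a)$, which accounts for the second term in the minimum. ∎

**Comparison with prior work:** The classical oracle lower bounds [12, 13] also apply to methods that know the smoothness, so they do not measure the cost of adapting to it. Value-driven step sizes do adapt to $\Lambda$ in smooth convex minimization [7, 17] and for cocoercive operators [5, Section F.2].

The closest negative results that we know are those of Bojovic, Salzo, and Pontil [2, 3]. They show that Adagrad slows down on composite problems because the gradient need not vanish at the optimum, and they use gradient differences as a remedy. Theorem 3.1 applies to differences and to every other function of the operator values.

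The restriction to operator values is essential. With exact evaluations and all $\beta_i\ge1$, the movement-based method of [6, Theorem 3.7] has error $O(R_\infty^2\sum_i\beta_i\ln(2\beta_i)/T)$. Apply it to $(d/\Lambda)F$, with smoothness parameters $\max\{1,d\beta_i/\Lambda\}$. This gives the bound $O(R_\infty^2\Lambda\ln(2\rho)/T)$ in Table 1. Thus, for $T\ge\rho$, operator values lose exponentially more than iterate movement.

### 3.2 Lower bounds for separable rules

For separable rules, the loss is present even when all coordinates have the same smoothness.

**Theorem 3.2.** *Let $d\ge4$ and $T\ge1$. For every value-driven method with a separable rule of idle scaling $\gamma\le\beta/32$, there is a $\beta$-smooth instance such that*
$$\mathbb E[\mathrm{Err}(\hat x)]\ge\Omega\left(dR_\infty^2\min\left\{\frac{\beta^2}{\gamma T},\ \frac{\beta}{\sqrt T}\right\}\right).$$

**Corollary 3.3.** *For all $d\ge4$, $T\ge1$, and $\beta,\gam_0>0$, where $\gam_0$ denotes the initial scaling $\gamma_0$, the worst-case error of AdaPEG-Vector on $\beta$-smooth instances is*
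$$\Theta\left(dR_\infty^2\left(\frac{\gamma_0}{T}+\min\left\{\frac{\beta^2}{\gamma_0T},\ \frac\beta{\sqrt T}\right\}\right)\right).$$

In particular, the smooth term in [5, Theorem F.1] cannot be improved when $\beta/\gamma_0\le\sqrt T$. When $\beta/\gamma_0>\sqrt T$, the algorithm converges at the non-smooth rate, already in dimension four.

These instances have a tilted domain. The next theorem shows that the non-smooth rate also occurs on a box, for a saddle point problem. We prove it in Section D.

**Theorem 3.4.** *Let $T\ge4$ and $\mathcal X=[-1,1]^2\times[-\frac14,\frac14]$. There are a convex-concave function on $\mathcal X$ with an $18$-smooth operator, an initial point, and a number $\gamma^*>0$ with the following property. For every $\gamma_0\in(0,\gamma^*]$, AdaPEG-Vector with $R_\infty=2$ has*
$$\mathrm{Err}(\bar x_T)\ge\frac1{2000\sqrt T}.$$

### 3.3 Algorithm with optimal convergence

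To match Theorem 3.1, it suffices to add the average of the accumulators $s_{t,i}$ to every coordinate. In this subsection we allow noisy evaluations $F_t=F(x_t)-\xi_t$. We assume that $\xi_t$ has mean zero given the past and that $\mathbb E\|\xi_t\|^2\le\sigma^2$.

> **Algorithm 1** AdaPEG-Shared.
>
> Let $z_0=x_0\in\mathcal X$ and $\gamma_0>0$.
>
> For $t=1,\dots,T$, perform the updates (2), with $s_{t,i}$ as in (3) and
> $$S_t=\sum_{i=1}^ds_{t,i},\qquad D_{t,i}=\gamma_0+\frac{s_{t,i}+S_t/d}{R_\infty}.$$
> Return $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.

**Theorem 3.5.** *Let $F$ be monotone. Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Err}(\bar x_T)]\le O\left(\mathcal E+\frac{\gamma_0dR_\infty^2}{T}+\frac{\sqrt dR_\infty\sigma}{\sqrt T}\right),$$
*where, with $\beta=\max_i\beta_i$ and $\Lambda=\mathrm{Tr}(B)$, we may take:*

1. *$\mathcal E=\sqrt dR_\infty G/\sqrt T$, if $\|F\|\le G$ on $\mathcal X$;*
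2. *$\mathcal E=R_\infty^2\min\{\sqrt{d\beta\Lambda}/T,\ \Lambda/\sqrt T\}$, if $F$ is $B$-smooth;*
3. *$\mathcal E=R_\infty^2\Lambda/T$, if $F$ is $B$-cocoercive.*

We give the analysis in Section C. For $\sigma=0$ and any $\gamma_0\le\Lambda/d$, case 2 matches Theorem 3.1, so the algorithm is optimal among value-driven methods.

**Comparison with prior work:** Cases 1 and 3 retain the guarantees of AdaPEG-Vector. Since $\sqrt{d\beta\Lambda}\le d\beta$, case 2 replaces its quadratic dependence on $\beta$ by a linear one. It also allows $\gamma_0$ to be arbitrarily small.

### 3.4 Scope of the lower bounds

Our lower bounds concern the class of methods defined in Section 2, and not all first-order algorithms. The proofs use the fact that the step sizes do not increase, so rules with exponential forgetting are not covered. The threshold $\gamma^*$ in Theorem 3.4 depends on $T$ and is at most exponentially small in $T$ in our construction. We do not determine the exact dependence on $\gamma_0$ for boxes.

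## A Appendix outline

- **Section B:** We construct the hard instances and prove Theorems 3.1 and 3.2.
- **Section C:** We analyze Algorithm 1 and prove Theorem 3.5 and Corollary 3.3.
- **Section D:** We construct the example on a box and prove Theorem 3.4.

## B Analysis of the lower bounds

We may assume that $R_\infty=2$. Indeed, replacing $(\mathcal X,F)$ by $(r\mathcal X,\ x\mapsto rF(x/r))$ preserves $B$. For given scalings, it multiplies the iterates by $r$ and the error by $r^2$. Multiplying the inputs of a rule by $r$ gives a rule of the same kind, with the same idle scaling.

As in the classical lower bounds [12], we construct two operators that the method cannot distinguish and that have no common approximate solution.

### B.1 The hard instances

The construction uses an integer $k\ge1$, a scale $\kappa>0$, and a tilt $a$ with $\frac1{8\sqrt T}\le a\le1$. We set
$$c=\frac1{128aT}\le\frac a2 .$$
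Let $H,U,V,W\subseteq[d]$ be disjoint sets of size $k$. Let $A=U\cup V\cup W$ and $Q=[d]\setminus(H\cup U)$. The domain is
$$\mathcal X=\{x(h,q):|h|\le1,\ |q|\le1\},\qquad x(h,q)=h(\mathbf 1_H+a\mathbf 1_U)+q(\mathbf 1_{Q\setminus V}-\mathbf 1_V).$$
The initial point is $x_0=x(1,0)$. We call $h$ the fast variable and $q$ the slow variable.

Let $\Pi$ be the Euclidean projection onto the triangle with vertices $(a,0)$, $(-a,0)$, $(0,-c)$. For $\theta\in\{0,1\}$, define
$$\begin{aligned}
\varphi^\theta(h,q)&=\Pi\big(2ah,\ 2a(q-1)\big)+\big(0,\ 8\theta c\,(q-\tfrac14)_+\big),\\
\Phi^\theta(h,u,v,w)&=\big(-u-v-w+\varphi_1^\theta(h,w),\ \ h,\ \ h,\ \ h+\varphi_2^\theta(h,w)\big).
\end{aligned}$$
Let $E$ be the $d\times4$ matrix with columns $\mathbf 1_H,\mathbf 1_U,\mathbf 1_V,\mathbf 1_W$. The two operators are
$$F^\theta(x)=\kappa E\,\Phi^\theta(E^\top x/k).$$

**Lemma B.1.** *The operators have the following properties.*

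1. *$F^\theta$ is monotone on $\mathbb R^d$. It is $B$-smooth on $\mathbb R^d$ whenever $\beta_i\ge8\kappa$ for all $i\in H\cup A$.*
2. *$\langle F^\theta(x(h,q)),x(h',q')\rangle=\kappa k\big(\varphi_1^\theta(h,q)\,h'+\varphi_2^\theta(h,q)\,q'\big)$.*
3. *$\varphi^\theta(\pm1,0)=(\pm a,0)$ and $F^\theta(x(\pm1,0))=\pm\kappa\mathbf 1_A$.*
4. *If $q\le\frac14$, then $F^0(x(h,q))=F^1(x(h,q))$ and $\varphi_2^\theta(h,q)\ge-c$.*

*Proof.* A projection onto a convex set is monotone and $1$-Lipschitz. Thus $\varphi^\theta$ is monotone, with Lipschitz constant at most $2a+8c\le6$. The rest of $\Phi^\theta$ is a skew-symmetric linear map of norm $\sqrt3$. Hence $\Phi^\theta$ is monotone and $8$-Lipschitz, and $F^\theta$ is monotone.

Since $E^\top E=kI$, we have $\|F^\theta(x)-F^\theta(y)\|\le8\kappa\|(x-y)_{H\cup A}\|$. The operator is supported on $H\cup A$, so the first claim follows.

On the domain, $E^\top x(h,q)/k=(h,ah,-q,q)$. Therefore
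$$F^\theta(x(h,q))=\kappa\big((\varphi_1^\theta-ah)\mathbf 1_H+h\mathbf 1_A+\varphi_2^\theta\mathbf 1_W\big). \tag{4}$$
Taking the inner product with $x(h',q')$ gives the second claim.

To see that $\Pi(2a,-2a)=(a,0)$, consider the residual $(a,-2a)$. Its inner products with the two edge directions $(-2a,0)$ and $(-a,-c)$ are $-2a^2$ and $-a^2+2ac$. Both are non-positive. Symmetry and (4) give the third claim. The fourth claim is immediate from the definition of $\varphi^\theta$. ∎

Let $\mathrm{Err}^\theta$ be the error function of $F^\theta$.

**Lemma B.2.** *For every $x\in\mathcal X$, we have*
$$\tfrac12\big(\mathrm{Err}^0(x)+\mathrm{Err}^1(x)\big)\ge\frac{\kappa k}{1024\,aT}.$$

*Proof.* We have $\Pi(0,-b)=(0,-c)$ for all $b\ge c$. Thus $\varphi^0(0,\frac34)=(0,-c)$ and $\varphi^1(0,\frac12)=(0,c)$. Let $x=x(h,q)$, and use the test points $x(0,\frac34)$ and $x(0,\frac12)$. By Lemma B.1(2),
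$$\mathrm{Err}^0(x)\ge\kappa kc(\tfrac34-q),\qquad \mathrm{Err}^1(x)\ge\kappa kc(q-\tfrac12).$$
The average of the two bounds is $\kappa kc/8$. ∎

### B.2 Analysis of the iterates

Fix the random bits of the method. Let $\tilde D_0,\dots,\tilde D_T$ be the scalings that its rule produces on the alternating sequence $F_t=(-1)^t\kappa\mathbf 1_A$. These scalings depend on $A$. They do not depend on $H$ or on how $A$ is split into $U,V,W$.

**Lemma B.3.** *Suppose that $\tau\in\{0,\dots,T\}$ satisfies:*

- *(a) $\tilde D_t(H)+a^2\tilde D_t(U)\le\kappa ka/2$ for all $t<\tau$;*
- *(b) $\tau=T$, or $\tilde D_\tau(Q)\ge\kappa k/(16a)$.*

*Then the method returns the same point on $F^0$ and $F^1$.*

*Proof.* Consider a step (1) in iteration $t$. Write $x_t=x(h_t,q_t)$ and $M=\sum_jM_j$. By Lemma B.1(2), the objective separates in the two variables. The new point is $x(h',q')$, where
$$h'=\mathrm{clip}\left(\bar h-\frac{\kappa k\,\varphi_1^\theta(h_t,q_t)}{M(H)+a^2M(U)}\right),\qquad q'=\mathrm{clip}\left(\bar q-\frac{\kappa k\,\varphi_2^\theta(h_t,q_t)}{M(Q)}\right). \tag{5}$$
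Here $\bar h$ and $\bar q$ are convex combinations of the fast and slow variables of earlier points, respectively.

We first show by induction that, for $t\le\tau$, we have $x_t=x((-1)^t,0)$ and all points computed so far have slow variable $0$. Suppose this holds up to $t$. By Lemma B.1(3), the rule has seen the alternating sequence, so $D_t=\tilde D_t$. Moreover, $\varphi^\theta(h_t,q_t)=((-1)^ta,0)$. Thus the points computed in iteration $t$ have $q'=0$. If $t<\tau$, then $M\preceq\tilde D_t$ and (a) show that the displacement in the first equation of (5) has magnitude at least $2$. Hence $h'=(-1)^{t+1}$, which completes the induction.

Next, consider an iteration $t>\tau$. By (b),
$$M(Q)\ge D_{t-1}(Q)\ge\tilde D_\tau(Q)\ge\frac{\kappa k}{16a}.$$
As long as all slow variables are at most $\frac14$, Lemma B.1(4) and (5) show that each step increases the largest slow variable by at most $16ac=1/(8T)$. There are at most $2T$ such steps. Thus every point of the run has slow variable at most $\frac14$. The two operators agree at such points, so the two runs coincide. ∎

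### B.3 Putting everything together

*Proof of Theorem 3.1.* We set
$$k=\Big\lceil\frac{\Lambda}{16\beta}\Big\rceil,\qquad\kappa=\frac\beta{64},\qquad a=\max\Big\{\sqrt{\frac{8k}d},\ \frac1{8\sqrt T}\Big\},\qquad\Gamma=\frac{\kappa k}{4a}.$$
Since $1\le\Lambda/\beta\le d$ and $d\ge8$, we have $k\le\Lambda/\beta$ and $k\le d/8$. In particular, $a\le1$. Take $\beta_i=\beta/8$ on $H\cup A$ and $\beta_i=\Lambda/(2d)$ elsewhere. Then $\max_i\beta_i\le\beta$ and $\mathrm{Tr}(B)\le k\beta/2+\Lambda/2\le\Lambda$. By Lemma B.1(1), the instances belong to $\mathcal P(\beta,\Lambda)$.

Fix three disjoint sets of size $k$, with union $A$. We choose the instance at random, independently of the method. The triple $(U,V,W)$ is a uniform ordering of the three sets, $H$ is a uniform $k$-subset of $[d]\setminus A$, and $\theta$ is a uniform bit. These three choices are independent.

Fix the random bits of the method. Let $\tau$ be the first $t$ with $\mathrm{Tr}(\tilde D_t)>\Gamma$, or $\tau=T$ if there is none. Neither $\tau$ nor the $\tilde D_t$ depend on our random choices. We bound the failure probability of each condition of Lemma B.3.

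Condition (a) is vacuous if $\tau=0$. Otherwise, we have $a^2\tilde D_t(U)\le a^2\Gamma=\kappa ka/4$ for all $t<\tau$. Thus (a) holds if $\tilde D_{\tau-1}(H)\le a^2\Gamma$. We have
$$\mathbb E[\tilde D_{\tau-1}(H)]\le\frac k{d-3k}\,\Gamma\le\frac{8k}{5d}\,\Gamma\le\frac{a^2\Gamma}5 .$$
By Markov's inequality, (a) fails with probability at most $1/5$.

For condition (b), suppose that $\tau<T$. Each coordinate belongs to $H\cup U$ with probability at most $1/3$. By Markov's inequality, $\tilde D_\tau(H\cup U)\ge\frac34\mathrm{Tr}(\tilde D_\tau)$ with probability at most $4/9$. Otherwise, $\tilde D_\tau(Q)\ge\Gamma/4=\kappa k/(16a)$, and (b) holds.

Both conditions therefore hold with probability more than $1/3$, and this event does not depend on $\theta$. The error is non-negative, so Lemmas B.2 and B.3 show that the expected error is at least
$$\frac{\kappa k}{3072\,aT}=\frac1{3072}\min\left\{\frac{\kappa\sqrt{kd/8}}T,\ \frac{8\kappa k}{\sqrt T}\right\}=\Omega\left(\min\left\{\frac{\sqrt{d\beta\Lambda}}T,\ \frac\Lambda{\sqrt T}\right\}\right).$$
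We average over the random bits of the method and take the worst instance in the support. ∎

*Proof of Theorem 3.2.* We set
$$k=\lfloor d/4\rfloor,\qquad\kappa=\frac\beta8,\qquad a=\max\Big\{\frac{4\gamma}\kappa,\ \frac1{8\sqrt T}\Big\}\le1,$$
and choose any disjoint $H,U,V,W$ of size $k$. The operators are $\beta$-smooth by Lemma B.1(1).

On the alternating sequence, the coordinates in $H$ see only zeros. Thus $\tilde D_t(H)\le k\gamma\le\kappa ka/4$. The coordinates in $A$ all see the same values, so they have a common scaling $\delta_t$.

Let $\tau$ be the first $t$ with $\delta_t>\kappa/(4a)$, or $\tau=T$ if there is none. For $t<\tau$, we have $a^2\tilde D_t(U)\le\kappa ka/4$, which gives (a). Since $V\subseteq Q$, we have $\tilde D_\tau(Q)\ge k\delta_\tau$, which gives (b). By Lemmas B.2 and B.3, one of the two operators forces expected error at least
$$\frac{\kappa k}{1024\,aT}=\Omega\left(d\min\left\{\frac{\beta^2}{\gamma T},\ \frac\beta{\sqrt T}\right\}\right).\qquad∎$$

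## C Analysis of Algorithm 1

In this section, we write $R=R_\infty$. The analysis follows [5], which builds on the optimistic regret bounds of [10, 15]. The additional ingredient is that the smallest scaling is proportional to the average one.

### C.1 Analysis of the regret

The following lemma is essentially the argument of [5, Section F.1]. We include a proof because our scalings are different.

**Lemma C.1.** *Suppose that the updates (2) use non-decreasing scalings $D_t\succ0$ with $D_{t,i}\ge s_{t,i}/R$ and $\mathrm{Tr}(D_T)\le d\gamma_0+2S_T/R$. For every $y\in\mathcal X$, we have*
$$\sum_{t=1}^T\langle F_t,x_t-y\rangle\le\frac12d\gamma_0R^2+\underbrace{3RS_T}_{\text{loss}}-\underbrace{\frac14\sum_{t=1}^T\|x_t-x_{t-1}\|_{D_{t-1}}^2}_{\text{gain}} .$$

*Proof.* Let $\Delta_t=D_t-D_{t-1}$. The optimality conditions for $z_t$ and $x_t$ give
$$\begin{aligned}
2\langle F_t,z_t-y\rangle&\le\|x_t-y\|_{\Delta_t}^2-\|x_t-z_t\|_{\Delta_t}^2+\|z_{t-1}-y\|_{D_{t-1}}^2-\|z_t-y\|_{D_t}^2-\|z_t-z_{t-1}\|_{D_{t-1}}^2,\\
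2\langle F_{t-1},x_t-z_t\rangle&\le\|z_t-z_{t-1}\|_{D_{t-1}}^2-\|x_t-z_{t-1}\|_{D_{t-1}}^2-\|x_t-z_t\|_{D_{t-1}}^2 .
\end{aligned}$$
Adding $\frac12\|u-x_t\|_{\Delta_t}^2$ to the objective defining $x_t$ does not change its minimizer. Thus $x_t$ and $z_t$ minimize over $\mathcal X$ two quadratics with Hessian $D_t$ whose linear terms differ by $F_t-F_{t-1}$. Hence $\|x_t-z_t\|_{D_t}\le\|F_t-F_{t-1}\|_{D_t^{-1}}$, and
$$\langle F_t-F_{t-1},x_t-z_t\rangle\le\|F_t-F_{t-1}\|_{D_t^{-1}}^2\le R\sum_{i:\,s_{t,i}>0}\frac{s_{t,i}^2-s_{t-1,i}^2}{s_{t,i}}\le2R(S_t-S_{t-1}).$$

The three inner products add up to $\langle F_t,x_t-y\rangle$. We sum over $t$. The terms involving $y$ contribute at most $\frac12R^2\mathrm{Tr}(D_T)\le\frac12d\gamma_0R^2+RS_T$, and the last display contributes at most $2RS_T$. Since $x_0=z_0$, the remaining terms contribute at most
$$-\frac12\sum_{t=1}^T\big(\|x_t-z_{t-1}\|_{D_{t-1}}^2+\|x_{t-1}-z_{t-1}\|_{D_{t-1}}^2\big)\le-\frac14\sum_{t=1}^T\|x_t-x_{t-1}\|_{D_{t-1}}^2 .\qquad∎$$

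Both Algorithm 1 and AdaPEG-Vector satisfy the assumptions of the lemma.

### C.2 Analysis of the loss

Let $g_t=F(x_t)-F(x_{t-1})$. For a set $J$ of iterations, let
$$\Sigma(J)=\sum_{i=1}^d\Big(\sum_{t\in J}g_{t,i}^2\Big)^{1/2},\qquad N=2\sum_{i=1}^d\Big(\sum_{t=0}^T\xi_{t,i}^2\Big)^{1/2}.$$
The triangle inequality and Cauchy–Schwarz give, for every $1\le\tau\le T$,
$$S_T\le S_{\tau-1}+\Sigma([\tau,T])+N,\qquad\Sigma(J)^2\le\Lambda\sum_{t\in J}\|g_t\|_{B^{-1}}^2 . \tag{6}$$
If $F$ is $B$-smooth, we also have
$$\|g_t\|_{B^{-1}}^2\le\min\{\Lambda R^2,\ \beta\|x_t-x_{t-1}\|^2\}. \tag{7}$$

**Lemma C.2.** *If $F$ is $B$-smooth, then Algorithm 1 satisfies*
$$\text{loss}-\text{gain}\le3RN+R^2\min\{14\sqrt{d\beta\Lambda},\ 3\Lambda\sqrt T\}.$$

*Proof.* The second bound follows from (6) with $\tau=1$ and (7), by dropping the gain.

For the first bound, let $\Gamma=R\sqrt{3d\beta\Lambda}$, and let $\tau$ be the last $t\in[1,T]$ with $S_{t-1}\le\Gamma$. Let $Y^2=\sum_{t>\tau}\|x_t-x_{t-1}\|^2$. We have $\Sigma([\tau,T])\le\Sigma(\{\tau\})+\Sigma([\tau+1,T])$, so (6) and (7) give
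$$S_T\le\Gamma+\Lambda R+\sqrt{\beta\Lambda}\,Y+N.$$
For $t>\tau$, the shared term ensures that $D_{t-1}\succeq\frac\Gamma{dR}I$. Therefore
$$\text{loss}-\text{gain}\le3R(\Gamma+\Lambda R+N)+3R\sqrt{\beta\Lambda}\,Y-\frac\Gamma{4dR}Y^2\le3R(\Gamma+\Lambda R+N)+\frac{9d\beta\Lambda R^3}\Gamma .$$
Substituting $\Gamma$ and using $\Lambda\le\sqrt{d\beta\Lambda}$ proves the claim. ∎

### C.3 Putting everything together

*Proof of Theorem 3.5.* Let $y$ attain the maximum in $\mathrm{Err}(\bar x_T)$, and let
$$Z^2=\sum_{t=1}^T\langle F(x_t)-F(y),x_t-y\rangle\ge0 .$$
By Lemma C.1,
$$T\cdot\mathrm{Err}(\bar x_T)\le\frac12d\gamma_0R^2+\text{loss}-\text{gain}-Z^2+\sum_{t=1}^T\langle\xi_t,x_t-x_0\rangle+\sqrt dR\,\Big\|\sum_{t=1}^T\xi_t\Big\| .$$
The $\xi_t$ are martingale differences, so the last two terms have total expectation at most $\sqrt dR\sigma\sqrt T$. By Cauchy–Schwarz and Jensen's inequality, $\mathbb E[N]\le2\sqrt d\,\sigma\sqrt{T+1}$. It remains to bound $\text{loss}-\text{gain}-Z^2$ by $3RN+O(T\mathcal E)$.

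In case 1, we use (6) with $\tau=1$ and $\Sigma([1,T])\le2\sqrt d\,G\sqrt T$. Case 2 is Lemma C.2.

In case 3, we have $\sum_{t=1}^T\|F(x_t)-F(y)\|_{B^{-1}}^2\le Z^2$ and $\|F(x_0)-F(y)\|_{B^{-1}}\le\sqrt\Lambda R$. By (6) and the triangle inequality, $\Sigma([1,T])\le2\sqrt\Lambda Z+\Lambda R$. Hence
$$\text{loss}-Z^2\le3RN+3\Lambda R^2+6R\sqrt\Lambda Z-Z^2\le3RN+12\Lambda R^2 .\qquad∎$$

*Proof of Corollary 3.3.* For the upper bound, let $Y^2=\sum_{t=1}^T\|x_t-x_{t-1}\|^2\le dR^2T$. We have $S_T\le\sqrt d\,\beta Y$ and $D_t\succeq\gamma_0I$. By monotonicity and Lemma C.1,
$$T\cdot\mathrm{Err}(\bar x_T)\le\tfrac12d\gamma_0R^2+3R\sqrt d\,\beta Y-\tfrac{\gamma_0}4Y^2\le dR^2\Big(\frac{\gamma_0}2+\min\Big\{\frac{9\beta^2}{\gamma_0},\ 3\beta\sqrt T\Big\}\Big).$$

For the lower bound, assume that $R=2$. Consider the constant operator $F=-\frac{\gamma_0}{2T}\mathbf 1$ on $[-1,1]^d$, with $x_0=0$. Then $x_t=\frac t{2T}\mathbf 1$, so the error is at least $d\gamma_0/(4T)$. If $\gamma_0>\beta/32$, this term dominates the claimed bound up to a constant factor. Otherwise, Theorem 3.2 supplies the second term. ∎

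## D Analysis of the example on a box

In this section, we prove Theorem 3.4. The first two coordinates behave as they would on a non-smooth function with a kink. The third coordinate jumps between its two endpoints in step with them, which allows the same operator values to come from a smooth operator. We set $c=1/(200\sqrt T)$.

### D.1 The reference iterates

On a box, the updates (2) act on each coordinate separately. Consider a coordinate on $[-1,1]$ that starts at $1$ and receives the values $(-1)^t+e$, where $e=\pm c$. As $\gamma_0\to0$, its scaling tends to $\sqrt t$. Its iterates tend to the sequences given by $\alpha_0=\zeta_0=1$, $\alpha_1=-1$, and, for $t\ge1$,
$$\zeta_t=\mathrm{clip}\Big(\alpha_t+\frac{\sqrt{t-1}\,(\zeta_{t-1}-\alpha_t)-(-1)^t-e}{\sqrt t}\Big),\qquad\alpha_{t+1}=\mathrm{clip}\Big(\zeta_t-\frac{(-1)^t+e}{\sqrt t}\Big). \tag{8}$$
Let $v_t$ and $w_t$ be the values of $\alpha_t$ for $e=c$ and $e=-c$, respectively. Let $p_t=(v_t+w_t)/2$ and $q_t=(w_t-v_t)/2$.

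**Lemma D.1.** *There is a number $p^*\in(-0.9,0.7)$ such that $(-1)^t(p_t-p^*)>0$ for all $0\le t\le T$. Moreover,*
$$q_0=q_1=q_3=0<q_2<q_4<q_5<\dots<q_T\le\tfrac1{40}.$$

*Proof.* Direct substitution in (8) gives
$$\zeta_1=-e,\qquad\alpha_2=1-2e_+,\qquad\zeta_2=1-\sqrt2-\sqrt2\,e-(2-\sqrt2)e_+,\qquad\alpha_3=-1,$$
$$\alpha_4=2\sqrt{2/3}-1-\frac4{\sqrt3}\,e-\Big(2\sqrt{2/3}-\frac2{\sqrt3}\Big)e_+ .$$
Neither $\zeta_3$ nor $\alpha_4$ is clipped. Thus $q_2=c$ and $2c<q_4<3c$. Moreover, $\alpha_4$ is within $3c$ of $2\sqrt{2/3}-1\approx0.633$.

As long as no further clipping occurs, (8) gives, for $t\ge4$,
$$\zeta_t=\alpha_t-\frac{2(-1)^t}{\sqrt t},\qquad\alpha_{t+1}=\alpha_t-\frac{3(-1)^t+e}{\sqrt t}.$$
For $e=0$, these alternating partial sums lie in $[-0.868,0.633]$. The terms involving $e$ change them by at most $3c+2c\sqrt T\le1/40$. Since $\zeta_t$ lies between $\alpha_t$ and $\alpha_{t+1}$, no further clipping occurs up to time $T$.

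It follows that $p_{t+1}=p_t-3(-1)^t/\sqrt t$ and $q_{t+1}=q_t+c/\sqrt t$ for $t\ge4$. The second identity proves the claim about $q_t$. Let
$$p^*=p_4-3\sum_{t\ge4}\frac{(-1)^t}{\sqrt t}.$$
This is an alternating series with strictly decreasing terms, so $p_4-\frac32<p^*<p_4$, and the sign claim holds for $t\ge4$. For $t\le3$, we have $p_0=1$, $p_1=p_3=-1$, and $p_2=1-c$. ∎

### D.2 The saddle point problem

Let $\epsilon_t=2^{(t-3)_+}$. By Lemma D.1, there is a smooth positive function $\epsilon$ on $\mathbb R$ that equals $\epsilon_t$ in a neighborhood of $q_t$, for every $0\le t\le T$. Let $\lambda\ge\max_{[-1,1]}|\epsilon''|$. For a small $\delta>0$, define
$$f(v,w,h)=\max_{|s|\le1}\Big\{s(v+w-2p^*)-\tfrac12(s-4h)^2\Big\}+c(v-w)+\frac\delta2\Big(\lambda(v^2+w^2)-\epsilon\big(\tfrac{w-v}2\big)h^2\Big).$$
The first term is the augmented Lagrangian [16] of $|v+w-2p^*|$. It is convex in $(v,w)$, as a maximum of affine functions. It is concave in $h$, as a partial maximum of a function that is jointly concave in $(s,h)$. The last term is convex-concave on $\mathcal X$ by the choice of $\lambda$.

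The operator $F=(\partial_vf,\partial_wf,-\partial_hf)$ is therefore monotone. It is given by
$$F=\big(s+c,\ \ s-c,\ \ 4(4h-s)\big)+\delta\Big(O(1),\ O(1),\ \epsilon\big(\tfrac{w-v}2\big)h\Big),\qquad s=\mathrm{clip}(4h+v+w-2p^*). \tag{9}$$
Here and below, $O(\cdot)$ hides constants that depend on $T$, but not on $\delta$ or $\gamma_0$. The function $s$ is $\sqrt{18}$-Lipschitz, and $4h-s$ is $4$-Lipschitz. The first vector in (9) is thus $\sqrt{292}$-Lipschitz, so $F$ is $18$-smooth for small $\delta$.

### D.3 Putting everything together

*Proof of Theorem 3.4.* Let $x_0=(1,1,\frac14)$ and $\gamma^*=\delta/4$. We show by induction that, for sufficiently small $\delta$ and all $\gamma_0\le\gamma^*$,
$$x_t=\big(v_t+O(\delta),\ \ w_t+O(\delta),\ \ (-1)^t/4\big)\qquad(0\le t\le T). \tag{10}$$
Suppose that (10) holds up to $t$. By Lemma D.1, the argument of $\mathrm{clip}$ in (9) at $x_j$ has sign $(-1)^j$ and magnitude greater than $1$, for every $j\le t$. Hence
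$$F(x_j)=\big((-1)^j+c+O(\delta),\ \ (-1)^j-c+O(\delta),\ \ (-1)^j\delta\epsilon_j/4\big).$$

Consider the first two coordinates. The first step sends both to $-1$, since $\gamma_0\le\delta/4$. Their scalings are $\sqrt j+O(\delta)$. From then on, the updates are locally Lipschitz functions of the previous points, the values, and the scalings. Thus they follow (8) up to an error of $O(\delta)$.

For the third coordinate, we use $\sum_{j=1}^t\epsilon_j^2\le3\epsilon_t^2$ and obtain
$$D_{t,3}^2=\gamma_0^2+\frac{\delta^2}{64}\sum_{j=1}^t(\epsilon_j+\epsilon_{j-1})^2\le\frac{\delta^2}{16}\big(1+3\epsilon_t^2\big)\le\frac{\delta^2\epsilon_t^2}4 .$$
The step $|F_3(x_t)|/D_{t,3}$ is therefore at least $\frac12$, which is the length of the interval. The third coordinate of $x_{t+1}$ is $(-1)^{t+1}/4$, wherever $z_t$ lies. This proves (10).

Finally, consider the test point $y=(p^*-0.1,\ p^*+0.1,\ 0)\in\mathcal X$. We have $s=0$ at $y$, so $F(y)=(c,-c,0)+O(\delta)$. By (10) and Lemma D.1,
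$$\mathrm{Err}(\bar x_T)\ge\langle F(y),\bar x_T-y\rangle\ge2c\Big(\frac1{10}-\frac1{40}\Big)-O(\delta).$$
For sufficiently small $\delta$, this is at least $c/10=1/(2000\sqrt T)$. ∎
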